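\documentclass[journal,twocolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,microtype}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\vct}[1]{\mathbf{#1}}
\newcommand{\mtx}[1]{\mathbf{#1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\lone}[1]{\|#1\|_{\ell_1}}
\newcommand{\ltwo}[1]{\|#1\|_{\ell_2}}

\begin{document}

\title{Compressed sensing from combinatorial designs\\ by a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse vectors can be recovered from few linear measurements, even when
these are drawn from a small, structured family. Jung, Kueng and Mixon
proved that $Cs\log(2n)$ samples from a strength-four orthogonal array,
or from a maximal set of mutually unbiased bases, suffice for all
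$s$-sparse vectors in dimension $n$. Their proof rests on Mendelson's
small ball method. Here we give a proof that consists of a Chernoff
bound for one vector, a union bound over a set of integer vectors, and
the expansion of a square. It covers complex signals and noise, and it
gives the optimal sampling rate $Cs\log(\ee n/s)$ with explicit constants
and exponentially small failure probability. As a by-product, the
measurements can be generated from $O(s\log(\ee n/s))$ random bits.
\end{abstract}

\section{Introduction and main results}

\subsection{Motivation}

A sparse vector is determined by far fewer linear measurements than its
length suggests, and a convex program will find it
\cite{crt,donoho,fr}. The best guarantees of this kind use random
measurements. Jung, Kueng and Mixon \cite{jkm} showed that little
randomness is needed within each measurement: bounded entries and
control of the second and fourth moments are enough. Certain
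combinatorial designs of only $O(n^2)$ vectors have these properties.

Known proofs under such weak assumptions follow one of two routes.
\begin{enumerate}
\item \emph{The small ball method} \cite{mendelson,dlr,jkm} treats all
approximately sparse vectors at once. It combines the Paley--Zygmund
inequality, the bounded difference inequality, symmetrization, the
contraction principle and an estimate for an expected supremum.
\item \emph{The transfer principle} \cite{oliveira,lm} starts from a
lower bound on the measurements of all exactly sparse vectors. This bound
is the hard part. Oliveira obtains it by PAC-Bayesian smoothing, and
Lecu\'e and Mendelson by Vapnik--Chervonenkis theory. A short sampling
argument due to Maurey then extends it to approximately sparse vectors.
\end{enumerate}

The point of this note is that the hard part of the second route can be
omitted. Up to scaling, Maurey's argument only ever produces vectors
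with integer coordinates and small $\ell_1$-norm. These are few enough
for a plain union bound. What remains is a proof of about half a page
that needs nothing beyond the inequalities of Markov and Cauchy--Schwarz.

\subsection{Preliminaries on compressed sensing}

We write $\langle\vct{x},\vct{y}\rangle=\sum_j\bar{x}_jy_j$ and always
assume $1\le s\le n$. Measurement vectors
$\vct{a}_1,\ldots,\vct{a}_m\in\CC^n$ define the matrix $\mtx{A}$ with
$[\mtx{A}\vct{z}]_i=\langle\vct{a}_i,\vct{z}\rangle$. Given
$\vct{y}=\mtx{A}\vct{x}$, one solves
\begin{equation}
\underset{\vct{z}\in\CC^n}{\text{minimize}}\quad\lone{\vct{z}}
\quad\text{subject to}\quad\mtx{A}\vct{z}=\vct{y}.
\label{eq:bp}
\end{equation}
Let $\vct{z}_S$ denote the restriction of $\vct{z}$ to an index set $S$.
The matrix $\mtx{A}$ has the \emph{nullspace property} of order $s$ if
\begin{equation*}
2\lone{\vct{z}_S}<\lone{\vct{z}}
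\quad\text{for all }\vct{z}\in\ker\mtx{A}\setminus\{\vct{0}\},\ |S|\le s.
\end{equation*}
This property makes every $s$-sparse $\vct{x}$ the unique solution of
\eqref{eq:bp}. Indeed, the triangle inequality on $S$ and on its
complement gives, for all $\vct{x}$, $\vct{z}$ and $S$,
\begin{equation}
\lone{\vct{x}+\vct{z}}-\lone{\vct{x}}
\ge\lone{\vct{z}}-2\lone{\vct{z}_S}-2\lone{\vct{x}_{S^c}}.
\label{eq:triangle}
\end{equation}
The right-hand side is positive if $S$ is the support of $\vct{x}$ and
$\vct{z}$ is a nonzero element of the kernel.

\subsection{Two combinatorial designs}

The first design stands in for a vector of independent signs.

\begin{definition}[orthogonal array]
A matrix in $\{\pm1\}^{M\times n}$, $n\ge4$, is an \emph{orthogonal array
of strength four} if, in any four columns, the $16$ sign patterns occur
equally often.
\end{definition}

There are explicit examples with $M=O(n^2)$ rows \cite{abi}. The second
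design stands in for a complex Gaussian vector.

\begin{definition}[mutually unbiased bases]
Orthonormal bases of $\CC^n$ are \emph{mutually unbiased} if
$|\langle\vct{b},\vct{b}'\rangle|^2=1/n$ whenever $\vct{b}$ and $\vct{b}'$
come from different bases. A set of $n+1$ such bases is called
\emph{maximal}.
\end{definition}

For a prime $n\ge5$ and $\omega=\ee^{2\pi\mathrm{i}/n}$, the
time-frequency shifts of the Alltop sequence are
\begin{equation}
[\vct{b}_{\alpha,\lambda}]_j
=n^{-1/2}\,\omega^{(j+\alpha)^3+\lambda(j+\alpha)},
\qquad\alpha,\lambda\in\mathbb{Z}_n.
\label{eq:alltop}
\end{equation}
Together with the standard basis they form a maximal set
\cite{alltop,kr04}. To see this, note that each fixed $\alpha$ gives a
modulated Fourier basis. For $\alpha\ne\alpha'$, the inner products have
the form $n^{-1}\sum_j\omega^{p(j)}$ with $p$ of degree exactly two
modulo $n$. Their squared modulus is
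$n^{-2}\sum_{h,j}\omega^{p(j+h)-p(j)}=1/n$, because only $h=0$
contributes.

\subsection{Main results}

\begin{theorem}[recovery from orthogonal arrays]\label{thm:oa}
Draw $m\ge960\,s\log(\ee n/s)$ measurement vectors independently and
uniformly from the rows of an orthogonal array of strength four. With
probability at least $1-\ee^{-m/48}$, every $s$-sparse $\vct{x}\in\CC^n$
is the unique solution of \eqref{eq:bp} for $\vct{y}=\mtx{A}\vct{x}$.
\end{theorem}

\begin{theorem}[recovery from mutually unbiased bases]\label{thm:mub}
Take a maximal set of mutually unbiased bases that contains the standard
basis. Draw $m\ge640\,s\log(\ee n/s)$ measurement vectors independently
and uniformly from the other $n$ bases, for instance from
\eqref{eq:alltop}. With probability at least $1-\ee^{-m/32}$, every
$s$-sparse $\vct{x}\in\CC^n$ is the unique solution of \eqref{eq:bp} for
$\vct{y}=\mtx{A}\vct{x}$.
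\end{theorem}

Since $\log(\ee n/s)\le3\log n$ for $n\ge2$, these statements contain
Theorems~1 and~2 of \cite{jkm}. Likewise, Theorems~\ref{thm:general}
and~\ref{thm:noise} below contain the general result of that paper and
its stable version \cite[Theorems~8 and~9]{jkm}. The order
$s\log(\ee n/s)$ is optimal for uniform recovery \cite[Chapter~10]{fr}.
It can also be reached by the earlier methods, see
\cite[Theorem~B and Corollary~2.5]{lm} for the real case and
\cite[Theorem~5.1]{dlr}. Our contribution is the proof.

The closest earlier work is that of Oliveira \cite{oliveira} and of
Lecu\'e and Mendelson \cite{lm}, and both of our lemmas use known
calculations. Lemma~\ref{lem:one} is the standard lower tail bound for a
sum of nonnegative random variables, see \cite{maurer} and
\cite[Lemma~B.2]{oliveira}. Lemma~\ref{lem:grid} is Maurey's empirical
method \cite{pisier}, carried out as in \cite[Lemma~5.1]{oliveira} and
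\cite[Lemma~2.7]{lm}. Those two lemmas assume a lower bound on all sparse
vectors, whereas ours assumes it on a finite grid. In optimization, the
same estimate is known as the error bound for minimizing a quadratic form
over a grid in the simplex \cite{bdk,nesterov}. What we have not seen
elsewhere is the observation that the grid version lets one apply
Lemma~\ref{lem:one} directly, with no uniform estimate in between.

Union bounds are of course common in this subject. For Fourier
measurements, they are combined with Maurey's method at many scales
\cite{rv,hr}. For subgaussian measurements, the net argument of Baraniuk
et al.\ \cite{bddw} is elementary, but it needs an exponentially small
\emph{upper} tail for $\ltwo{\mtx{A}\vct{w}}$. A design of $N$ vectors of
length $\sqrt{n}$ has no such tail when $m\ll n$: if the unit vector
$\vct{w}$ is parallel to one of them, then
$\ltwo{\mtx{A}\vct{w}}^2\ge n$ with probability at least $1/N$. The only
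upper bound on $\mtx{A}$ that we use is on the length of its columns.

\section{Proofs}

\subsection{Bounded measurements with four moments}\label{sub:core}

Let $\vct{a}_1,\ldots,\vct{a}_m$ be independent copies of a random vector
$\vct{a}\in\CC^n$. As in \cite{jkm}, assume that for some constant $K$
and all $\vct{z}\in\CC^n$,
\begin{align}
\EE|\langle\vct{a},\vct{z}\rangle|^2&=\ltwo{\vct{z}}^2
&&\text{(isotropy)},\label{eq:iso}\\
\EE|\langle\vct{a},\vct{z}\rangle|^4&\le K\ltwo{\vct{z}}^4
&&\text{(fourth moment)},\label{eq:fourth}\\
\|\vct{a}\|_{\ell_\infty}&\le1\ \text{a.s.}
&&\text{(incoherence)}.\label{eq:inc}
\end{align}
We study the quadratic form
\begin{equation*}
q(\vct{z})=\tfrac{2}{m}\ltwo{\mtx{A}\vct{z}}^2-\ltwo{\vct{z}}^2.
\end{equation*}
At any one point, it is very unlikely to be negative.

\begin{lemma}\label{lem:one}
For each fixed $\vct{w}\in\CC^n$,
\begin{equation*}
\Pr[q(\vct{w})<0]\le\ee^{-m/(8K)}.
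\end{equation*}
\end{lemma}

\begin{proof}
We may assume $\ltwo{\vct{w}}=1$. Put
$X=|\langle\vct{a},\vct{w}\rangle|^2$ and $\theta=1/(2K)$. Since
$\ee^{-t}\le1-t+t^2/2$ for $t\ge0$, assumptions \eqref{eq:iso} and
\eqref{eq:fourth} give
\begin{equation}
\EE\,\ee^{-\theta X}\le1-\theta+\frac{K\theta^2}{2}=1-\frac{3}{8K}.
\label{eq:laplace}
\end{equation}
By Markov's inequality and independence,
\begin{align*}
\Pr\left[\ltwo{\mtx{A}\vct{w}}^2<m/2\right]
&\le\ee^{\theta m/2}\left(\EE\,\ee^{-\theta X}\right)^m\\
&\le\ee^{m/(4K)-3m/(8K)}.\qedhere
\end{align*}
\end{proof}

Let $U=\{\pm\vct{e}_j,\pm\mathrm{i}\vct{e}_j:1\le j\le n\}$, where the
$\vct{e}_j$ form the standard basis. For an integer $k\ge2$, define the
grid
\begin{equation*}
G_k=\{\vct{u}_1+\cdots+\vct{u}_k:\ \vct{u}_1,\ldots,\vct{u}_k\in U\}.
\end{equation*}
It is enough to test $q$ on this finite set.

\begin{lemma}\label{lem:grid}
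Fix a matrix $\mtx{A}$ with entries of modulus at most one. If $q\ge0$ on
$G_k$, then every $\vct{z}\in\CC^n$ satisfies
\begin{equation}
\ltwo{\vct{z}}^2\le\frac{2}{m}\ltwo{\mtx{A}\vct{z}}^2
+\frac{2}{k-1}\lone{\vct{z}}^2.
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Rescale $\vct{z}\ne\vct{0}$ so that
$\sum_j(|\mathrm{Re}\,z_j|+|\mathrm{Im}\,z_j|)=1$. Then
$2\lone{\vct{z}}^2\ge1$, and $\vct{z}$ is a convex combination of
elements of $U$. Hence there are independent random vectors
$\vct{u}_1,\ldots,\vct{u}_k\in U$, each with mean $\vct{z}$. Expand
$q(\vct{u}_1+\cdots+\vct{u}_k)$. The $k$ diagonal terms satisfy
$q(\vct{u}_i)\le1$, because each column of $\mtx{A}$ has squared length
at most $m$. By independence, each of the $k(k-1)$ cross terms
$\frac2m\langle\mtx{A}\vct{u}_i,\mtx{A}\vct{u}_j\rangle
-\langle\vct{u}_i,\vct{u}_j\rangle$ has mean $q(\vct{z})$. Therefore
\begin{equation*}
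0\le\EE\,q(\vct{u}_1+\cdots+\vct{u}_k)\le k+k(k-1)\,q(\vct{z}),
\end{equation*}
and so $-q(\vct{z})\le1/(k-1)\le2\lone{\vct{z}}^2/(k-1)$.
\end{proof}

A union bound joins the two lemmas.

\begin{theorem}[nullspace property from four moments]\label{thm:general}
Assume \eqref{eq:iso}--\eqref{eq:inc} and
\begin{equation*}
m\ge320\,Ks\log(\ee n/s).
\end{equation*}
Then $\mtx{A}$ has the nullspace property of order $s$ with probability
at least $1-\ee^{-m/(16K)}$.
\end{theorem}

\begin{proof}
A point of $G_k$ is specified by a multiset of $k$ elements of $U$. For
$k\ge10s$, this gives
\begin{equation*}
|G_k|\le\binom{4n+k-1}{k}
\le\Big(\ee+\frac{4\ee n}{k}\Big)^k
\le\Big(\frac{\ee n}{s}\Big)^{2k}.
\end{equation*}
By Lemmas~\ref{lem:one} and~\ref{lem:grid}, if also
$m\ge32Kk\log(\ee n/s)$, then
\begin{equation}
\Pr[\text{\eqref{eq:key} fails for some }\vct{z}]
\le|G_k|\,\ee^{-\frac{m}{8K}}\le\ee^{-\frac{m}{16K}}.
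\label{eq:union}
\end{equation}
Take $k=10s$. For nonzero $\vct{z}\in\ker\mtx{A}$ and $|S|\le s$,
Cauchy--Schwarz and \eqref{eq:key} give
\begin{equation*}
\lone{\vct{z}_S}^2\le s\ltwo{\vct{z}}^2
\le\frac{2s}{10s-1}\lone{\vct{z}}^2<\frac14\lone{\vct{z}}^2.\qedhere
\end{equation*}
\end{proof}

It remains to check \eqref{eq:iso}--\eqref{eq:inc} for the two designs.
These facts are standard, and we prove them for completeness.

\subsection{Recovery guarantee for orthogonal arrays}

Let $\vct{a}$ be a uniformly random row of the array. Its entries are
signs, so \eqref{eq:inc} holds. Any four of them are independent and
uniform. Thus $\EE[a_ia_j]=\delta_{ij}$, which is \eqref{eq:iso}.
Moreover, $\EE[a_ha_ia_ja_l]$ is one if the indices split into two equal
pairs, and zero otherwise. There are three ways to pair them, so
\begin{equation*}
\EE|\langle\vct{a},\vct{z}\rangle|^4
\le3\sum_{i,j}|z_i|^2|z_j|^2=3\ltwo{\vct{z}}^4.
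\end{equation*}
Theorem~\ref{thm:general} with $K=3$ proves Theorem~\ref{thm:oa}.

\subsection{Recovery guarantee for unbiased bases}

Let $\vct{b}$ range over the $n^2$ vectors of the $n$ nonstandard bases,
and let $\vct{a}$ be uniform among the vectors $\sqrt{n}\,\vct{b}$. This
rescaling does not affect \eqref{eq:bp}. Unbiasedness with respect to the
standard basis gives \eqref{eq:inc}.

Fix a unit vector $\vct{z}$ and put
$d_{\vct{b}}=|\langle\vct{b},\vct{z}\rangle|^2-1/n$. These numbers sum to
zero over each basis, which gives \eqref{eq:iso}. The fourth moment bound
is usually read off from the $2$-design property \cite{kr05}. To verify
it directly, set $D=\sum_{\vct{b}}d_{\vct{b}}^2$ and
$\mtx{H}=\sum_{\vct{b}}d_{\vct{b}}\vct{b}\vct{b}^*$. Then
\begin{align*}
\langle\vct{z},\mtx{H}\vct{z}\rangle
&=\sum_{\vct{b}}d_{\vct{b}}(d_{\vct{b}}+1/n)=D,\\
\mathrm{tr}(\mtx{H}^2)
&=\sum_{\vct{b},\vct{b}'}d_{\vct{b}}d_{\vct{b}'}
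|\langle\vct{b},\vct{b}'\rangle|^2=D,
\end{align*}
since two different bases contribute $1/n$ times a product of two
vanishing sums. Now
$\langle\vct{z},\mtx{H}\vct{z}\rangle^2\le\mathrm{tr}(\mtx{H}^2)$ forces
$D\le1$, and
\begin{equation*}
\EE|\langle\vct{a},\vct{z}\rangle|^4
=\sum_{\vct{b}}(d_{\vct{b}}+1/n)^2=D+1\le2.
\end{equation*}
Theorem~\ref{thm:general} with $K=2$ proves Theorem~\ref{thm:mub}.

\section{Extension to noisy measurements}

Now let $\vct{x}\in\CC^n$ be arbitrary, and suppose we only know that
$\ltwo{\mtx{A}\vct{x}-\vct{y}}\le\eta$. The program becomes
\begin{equation}
\underset{\vct{z}\in\CC^n}{\text{minimize}}\quad\lone{\vct{z}}
\quad\text{subject to}\quad\ltwo{\mtx{A}\vct{z}-\vct{y}}\le\eta.
\label{eq:bpdn}
\end{equation}
Write $\sigma_s(\vct{x})=\min_{|S|\le s}\lone{\vct{x}_{S^c}}$. Both the
robust nullspace property and the error bound for \eqref{eq:bpdn} follow
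directly from \eqref{eq:key}.

\begin{theorem}[stable recovery]\label{thm:noise}
Let $\rho\in(0,1)$. Assume \eqref{eq:iso}--\eqref{eq:inc} and
$m\ge320\,K\rho^{-2}s\log(\ee n/s)$. With probability at least
$1-\ee^{-m/(16K)}$, both of the following hold. For all
$\vct{z}\in\CC^n$ and $|S|\le s$,
\begin{equation}
\ltwo{\vct{z}}\le\frac{\rho}{\sqrt{s}}\lone{\vct{z}_{S^c}}
+\sqrt{\frac8m}\,\ltwo{\mtx{A}\vct{z}}.
\label{eq:rnsp}
\end{equation}
For all $\vct{x},\vct{y},\eta$ with
$\ltwo{\mtx{A}\vct{x}-\vct{y}}\le\eta$, every solution $\vct{z}^\sharp$
of \eqref{eq:bpdn} satisfies
\begin{equation}
\ltwo{\vct{z}^\sharp-\vct{x}}\le\frac{1}{1-\rho}
\bigg(\frac{\rho}{\sqrt{s}}\,\sigma_s(\vct{x})
+\sqrt{\frac8m}\,\eta\bigg).
\label{eq:error}
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{eq:union} with $k=\lfloor10s/\rho^2\rfloor\ge10s$. Since
$k-1\ge8s/\rho^2$, taking square roots in \eqref{eq:key} gives
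\begin{equation}
\ltwo{\vct{z}}\le\sqrt{\frac2m}\,\ltwo{\mtx{A}\vct{z}}
+\frac{\rho}{2\sqrt{s}}\lone{\vct{z}}.
\label{eq:root}
\end{equation}
To get \eqref{eq:rnsp}, insert
$\lone{\vct{z}}\le\sqrt{s}\ltwo{\vct{z}}+\lone{\vct{z}_{S^c}}$ and use
$1-\rho/2\ge1/2$.

For \eqref{eq:error}, put $\vct{z}=\vct{z}^\sharp-\vct{x}$. Both
$\vct{z}^\sharp$ and $\vct{x}$ are feasible, so
$\ltwo{\mtx{A}\vct{z}}\le2\eta$ and
$\lone{\vct{x}+\vct{z}}\le\lone{\vct{x}}$. Let $S$ index the $s$ entries
of $\vct{x}$ of largest modulus. Then \eqref{eq:triangle} yields
$\lone{\vct{z}}\le2\sqrt{s}\ltwo{\vct{z}}+2\sigma_s(\vct{x})$. Insert
these bounds on $\ltwo{\mtx{A}\vct{z}}$ and $\lone{\vct{z}}$ into
\eqref{eq:root} and rearrange.
\end{proof}

\section{Extension to fewer random bits}

The proofs of the main results are complete. We close with a consequence
of their form. Count a uniform choice among $N$ items as $\log_2N$ bits.
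Independent sampling from either design then costs on the order of
$\log n$ bits per measurement, for a total of order $s\log^2n$ in
\cite{jkm}. However, we used independence of the measurements only in
Lemma~\ref{lem:one}, and there a walk on an expander graph will do.

The idea of choosing rows along such a walk is due to Artstein-Avidan and
Milman \cite{am}. Lovett and Sodin \cite{ls} applied it to four-wise
independent rows, with $m$ proportional to $n$. Their net argument needs
a bound on the operator norm, which they obtain by multiplying entrywise
with a second random matrix. Lemma~\ref{lem:grid} makes this unnecessary,
so the measurements stay in the design.

\begin{theorem}[sampling along an expander]\label{thm:walk}
Take a regular undirected graph whose transition matrix $\mtx{P}$ has
norm at most $1/6$ on the vectors with zero sum. Label its vertices by
vectors in $\CC^n$ so that the label of a uniformly random vertex obeys
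\eqref{eq:iso}--\eqref{eq:inc}. Let $\vct{a}_1,\ldots,\vct{a}_m$ be the
labels along a random walk with uniform starting point. Then
Theorems~\ref{thm:general} and~\ref{thm:noise} hold with $2K$ in place of
$K$.
\end{theorem}

\begin{proof}
It suffices to prove Lemma~\ref{lem:one} with $2K$ in place of $K$, which
we do by the usual spectral argument (cf.\ \cite[Lemma~8]{ls}). Let $N$
be the number of vertices, $\ltwo{\vct{w}}=1$ and $\theta=1/(2K)$. For a
vertex $v$ with label $\vct{a}$, put
$f_v=\exp(-\theta|\langle\vct{a},\vct{w}\rangle|^2/2)\le1$, and let
$\mtx{F}=\mathrm{diag}(\vct{f})$. By \eqref{eq:laplace},
$\mu:=\ltwo{\vct{f}}^2/N\le1-3/(8K)$.

Let $\mtx{J}$ be the matrix with all entries $1/N$. In operator norm,
$\|\mtx{P}-\frac56\mtx{J}\|\le\frac16$ and
$\|\mtx{F}\mtx{J}\mtx{F}\|=\mu$. Hence
\begin{align*}
\EE\exp\left(-\theta\ltwo{\mtx{A}\vct{w}}^2\right)
&=\tfrac1N\langle\vct{f},(\mtx{F}\mtx{P}\mtx{F})^{m-1}\vct{f}\rangle\\
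&\le\mu\left(\tfrac56\mu+\tfrac16\right)^{m-1}
\le\left(1-\tfrac{5}{16K}\right)^m.
\end{align*}
Markov's inequality now bounds $\Pr[q(\vct{w})<0]$ by
$\ee^{m/(4K)-5m/(16K)}=\ee^{-m/(16K)}$.
\end{proof}

For every $r$, the Margulis--Gabber--Galil graph on $\mathbb{Z}_r^2$ is
explicit and $8$-regular, and its transition matrix has norm at most
$5\sqrt2/8$ on the vectors with zero sum \cite[Theorem~8.2]{hlw}. Its
$15$th power therefore satisfies the hypothesis of
Theorem~\ref{thm:walk}, and one step on it costs $45$ bits. For the
Alltop design, take $r=n$ and label $(\alpha,\lambda)$ by
$\sqrt{n}\,\vct{b}_{\alpha,\lambda}$. For an array with $M=O(n^2)$ rows,
take $r=M$ and label $(i,j)$ by row $i$. With the smallest admissible
$m$, the whole matrix then costs
\begin{equation*}
2\log_2r+45(m-1)=O\left(s\log(\ee n/s)\right)
\end{equation*}
random bits. If only one fixed signal has to be recovered, Clum and Mixon
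\cite{cm} achieve a number of bits that is sublinear in $s$, at the price
of additional logarithmic factors.

\end{document}
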